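# On characterising partial meet fuzzy base revision: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Booth and Richter's theorem that five postulates characterise partial meet revision of fuzzy belief bases. The setting is theirs: an arbitrary base, a complete distributive lattice of truth-degrees and a logically compact deduction operator. Dedekind's isomorphism between two lattice intervals lets us replace a revised base by the part of the old base which it retains. Reading remainders as models then turns the postulates, one at a time, into the definition of the operator, so that both directions are obtained together. We also show that distributivity can be weakened to modularity, and no further.

## 1 INTRODUCTION

An agent who receives information in conflict with its beliefs has to decide which of them to keep. In *partial meet revision* [2, 8] it selects some maximal parts of its base which are consistent with the input, keeps what they have in common, and adds the input. Hansson [8] axiomatised this operation for crisp bases. Hansson and Wassermann [9] and Pardo, Dellunde and Godo [10] treated logics which are assumed only to be compact and monotonic. Booth and Richter [3, 4] extended the axiomatisation to bases whose formulas carry degrees from a complete distributive lattice. Our aim is a simpler proof of their result, Theorem 1 of [3].

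The established argument is Hansson's, on which Booth and Richter base theirs.[^1] One half of it checks the five postulates for a given selection function. The other half builds a selection function from the postulates and proves, by two inclusions, that it returns the given operator. Inconsistent inputs are handled as a separate case. The proof in [3] also calls on a version of the Harper Identity (their Proposition 6), which has two inclusions and a case distinction of its own.

We replace this scheme by one chain of equivalences, which rests on two observations.

*First*, Success and Inclusion confine the revised base to an interval on which adding the input can be undone. So we may work entirely inside the old base, with the part of it which is retained.

*Second*, the maximal parts consistent with the input behave as a set of models for the fuzzy subsets of the old base. Consistency then says that the retained part has a model, if there are any. Relevance says that it is the meet of its models. Uniformity says that it depends only on the set of all models. Together these amount to the definition of partial meet revision.

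Each postulate is thus examined once, and no case distinction is made.

The ingredients are classical. Proposition 1 below is the upper bound property of [1], which appears in fuzzy form as Proposition 5 of [3]. Proposition 2 is Dedekind's transposition principle [5]. We prove both. The selection function we arrive at and the treatment of Uniformity are the usual ones [2, 8]. For belief sets, the view of remainders as worlds is due to Grove [7]; see [6] for a recent abstract treatment which also translates postulates individually. Our step for Relevance parallels the description of the Frattini subgroup by non-generators. What we contribute is the reduction which combines these ideas, and the exact condition on truth-degrees which it reveals.

Sect. 2 fixes the framework. Sect. 3 defines revision and supplies the two tools. Sect. 4 proves the theorem and shows that the principles behind both tools are necessary. Sect. 5 concludes.

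## 2 FUZZY DEDUCTION SYSTEMS

We use the framework of Gerla as presented in [3]. Let $L$ be a set of formulas and $W$ a complete lattice of truth-degrees. A *fuzzy base* is a function $L\to W$. Ordered pointwise by $\sqsubseteq$, the fuzzy bases form a complete lattice $\mathcal F(L)$ with join $\sqcup$ and meet $\sqcap$. As in [3], its least element is written $u_\top$ and its greatest $u_\perp$. We write $[v,w]$ for the interval $\{v'\mid v\sqsubseteq v'\sqsubseteq w\}$.

An *input* is a pair $(\phi/a)\in L\times W$. In lattice expressions it stands for the base with value $a$ at $\phi$ and $0_W$ elsewhere. The letters $p,q$ always denote inputs. Note that every base is the join of the inputs below it.

A *deduction operator* is a monotone, idempotent map $D:\mathcal F(L)\to\mathcal F(L)$ with $v\sqsubseteq D(v)$ for all $v$. A base $v$ is *consistent* if $D(v)\ne u_\perp$. We call $D$ *logically compact* if directed joins of consistent bases are consistent.

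**Definition 1** *We call $(L,W,D)$ an* abstract fuzzy deduction system *if $W$ is complete and distributive and $D$ is a logically compact deduction operator.*

Fix such a system. Then $\mathcal F(L)$ is distributive. About $D$ we need only the following, which are immediate from monotony and logical compactness respectively.

**(C1)** Every base below a consistent base is consistent.

**(C2)** The join of a non-empty chain of consistent bases is consistent.

## 3 REVISION AND REMAINDERS

Fix an arbitrary base $u$. An *operator for $u$* assigns a base $u\star p$ to each input $p$.

**Definition 2** *The set $u\perp p$ of* remainders *consists of the maximal elements of $\{v\sqsubseteq u\mid v\sqcup p\text{ is consistent}\}$.*

Meets of sets of remainders will be taken in the lattice $[u_\top,u]$. Thus $\bigsqcap\emptyset=u$, while non-empty meets are the usual ones.

**Definition 3** *A* selection function *$\gamma$ assigns to each set of the form $u\perp p$ a subset of it, which is non-empty whenever $u\perp p$ is. The operators of* partial meet fuzzy base revision *for $u$ are those of the form*
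$$u\star_\gamma p=\Big(\bigsqcap\gamma(u\perp p)\Big)\sqcup p .$$

Booth and Richter put $\gamma(\emptyset)=\{u\}$ where we have $\gamma(\emptyset)=\emptyset$. The meet is $u$ either way, so the operators are the same.

For $v\sqsubseteq u$, the *models* of $v$ (relative to $p$) are the remainders above it:
$$\operatorname{mod}_p(v)=\{m\in u\perp p\mid v\sqsubseteq m\}.$$
By maximality, a remainder is its own only model. Our first tool justifies the terminology.

**Proposition 1** *Let $v\sqsubseteq u$. Then $v\sqcup p$ is consistent iff $\operatorname{mod}_p(v)\neq\emptyset$.*

*Proof.* If $m$ is a model of $v$ then $v\sqcup p\sqsubseteq m\sqcup p$, and (C1) applies. Conversely, let $v\sqcup p$ be consistent. The set $\{v'\in[v,u]\mid v'\sqcup p\text{ is consistent}\}$ contains $v$. By (C2) it contains the join of each of its non-empty chains $Y$, since $(\bigsqcup Y)\sqcup p=\bigsqcup\{y\sqcup p\mid y\in Y\}$. Zorn's Lemma gives it a maximal element, and this is a model of $v$. □

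Our second tool says when adding $p$ can be undone.

**Proposition 2** *The map $v\mapsto v\sqcup p$ is an order isomorphism from $[u\sqcap p,\,u]$ onto $[p,\,u\sqcup p]$, with inverse $w\mapsto u\sqcap w$. Its domain contains the meet of every subset of $u\perp p$.*

*Proof.* The two maps preserve order and send each interval into the other. For $v$ in the first interval and $w$ in the second, distributivity gives
$$u\sqcap(v\sqcup p)=v\sqcup(u\sqcap p)=v,\qquad (u\sqcap w)\sqcup p=(u\sqcup p)\sqcap w=w. \tag{1}$$
Joining $u\sqcap p$ to a remainder $m$ keeps it below $u$ and does not change $m\sqcup p$. So $u\sqcap p\sqsubseteq m$ by maximality, which gives the last claim. □

### 3.1 AN EXAMPLE

For illustration, take the probabilistic example of [3, Sect. 3.1.4], in which degrees are lower bounds on probabilities. There $u=\{(x/0.75),(x\to y/0.75),(z/0.25)\}$ and $p=(\neg y/0.75)$, and the remainders are
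$$m_t=\{(x/t),\,(x\to y/1.25-t),\,(z/0.25)\},\qquad 0.5\le t\le 0.75 .$$
The models of $v=\{(x/0.6)\}$ are the $m_t$ with $t\geq 0.6$. Their meet is $\{(x/0.6),(x\to y/0.5),(z/0.25)\}$, which is strictly above $v$. An agent who retained only $v$ would therefore give up information shared by all models of $v$. We shall see that this is exactly what Relevance forbids.

## 4 PROVING THE CHARACTERISATION

In our notation the postulates of [3] read as follows, for all inputs $p$ and $q$.

**(F1)** $p\sqsubseteq u\star p$. (Success)

**(F2)** If $p$ is consistent then so is $u\star p$. (Consistency)

**(F3)** $u\star p\sqsubseteq u\sqcup p$. (Inclusion)

**(F4)** If $q\sqsubseteq u$ and $q\not\sqsubseteq u\star p$, then there is a consistent $w\in[u\star p,\,u\sqcup p]$ such that $w\sqcup q$ is inconsistent. (Relevance)

**(F5)** If $v\sqcup p$ and $v\sqcup q$ are consistent for exactly the same $v\sqsubseteq u$, then $u\sqcap(u\star p)=u\sqcap(u\star q)$. (Uniformity)

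**Theorem 1 (Booth and Richter [3])** *Let $(L,W,D)$ be an abstract fuzzy deduction system and $u\in\mathcal F(L)$. The operators of partial meet fuzzy base revision for $u$ are exactly the operators for $u$ which satisfy (F1)–(F5).*

*Proof.* (F1) and (F3) say that $u\star p\in[p,u\sqcup p]$ for all $p$. Every $\star_\gamma$ has this property, so we may assume it of $\star$. Let
$$c_p=u\sqcap(u\star p)$$
be the retained part of $u$. By Proposition 2 we have $u\star p=c_p\sqcup p$, and $\star=\star_\gamma$ iff $c_p=\bigsqcap\gamma(u\perp p)$ for all $p$. Such a $\gamma$ exists iff, for all $p$ and $q$:

**(a)** if $u\perp p\ne\emptyset$ then $\operatorname{mod}_p(c_p)\ne\emptyset$;

**(b)** $c_p=\bigsqcap\operatorname{mod}_p(c_p)$;

**(c)** if $u\perp p=u\perp q$ then $c_p=c_q$.

Indeed, given $\gamma$, condition (c) is clear, while (a) and (b) follow from $\gamma(u\perp p)\subseteq\operatorname{mod}_p(c_p)$. Conversely, $\gamma(u\perp p)=\operatorname{mod}_p(c_p)$ is well defined by (c), is a selection function by (a), and has the required meet by (b). It remains to recognise these three conditions as the three other postulates.

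*(F2) is (a).* Apply Proposition 1 to $v=u_\top$ and to $v=c_p$.

*(F5) is (c).* The set of $v\sqsubseteq u$ with $v\sqcup p$ consistent determines $u\perp p$ by definition, and is determined by it by Proposition 1. So the hypothesis of (F5) says that $u\perp p=u\perp q$.

*(F4) is (b).* Put $d=\bigsqcap\operatorname{mod}_p(c_p)$, so that $c_p\sqsubseteq d\sqsubseteq u$, and let $q\sqsubseteq u$. By Proposition 2, the members of $[u\star p,u\sqcup p]$ are the bases $v\sqcup p$ with $v\in[c_p,u]$. By Proposition 1, applied to $v$ and to $v\sqcup q$, the conclusion of (F4) therefore says:

> some $v\in[c_p,u]$ has a model, but has no model above $q$.

This holds iff some model $m$ of $c_p$ is not above $q$: given $v$, take for $m$ any of its models, and given $m$, take $v=m$. In other words, it holds iff $q\not\sqsubseteq d$. Also, $q\sqsubseteq u\star p$ iff $q\sqsubseteq c_p$. So (F4) says that every input below $d$ is below $c_p$. Since $d$ is the join of those inputs, this means $d=c_p$. □

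The Harper-like identity $u\sqcap(u\star_\gamma p)=\bigsqcap\gamma(u\perp p)$ of [3] needed no argument of its own, being an instance of Proposition 2. The proof also gives a little more than the theorem states: under (F1) and (F3), each of (F2), (F4) and (F5) is equivalent to its own condition, whether or not the other two hold.

### 4.1 WHAT THE THEOREM REQUIRES

This subsection is not needed for Theorem 1. It shows that the theorem in turn implies the principles behind our two tools.

Distributivity was used only in (1), and both uses are instances of the *modular law*:
$$v\sqsubseteq w\quad\text{implies}\quad v\sqcup(v'\sqcap w)=(v\sqcup v')\sqcap w .$$

**Proposition 3** *Let $W$ be a complete lattice. The conclusion of Theorem 1 holds for all $L$, all logically compact deduction operators $D$ and all $u$ iff $W$ is modular.*

*Proof.* If $W$ is modular then so is $\mathcal F(L)$, and our proof applies unchanged.

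For the converse let $L$ have one element, so that bases and inputs may be identified with elements of $W$. Given $u,w\in W$, we must show that $p\sqcup(u\sqcap w)=(p\sqcup u)\sqcap w$ for all $p\sqsubseteq w$. This is trivial for $w=u_\perp$, so assume $w\neq u_\perp$.

Let $D(v)=w$ if $v\sqsubseteq w$, and $D(v)=u_\perp$ otherwise. This is a deduction operator. Its consistent bases are those below $w$, so it is logically compact. Define
$$u\star p=(p\sqcup u)\sqcap D(p).$$
(F1)–(F3) are clear. The hypothesis of (F4) forces $q\not\sqsubseteq D(p)$, so $D(p)=w$ and $q$ is inconsistent. Hence $u\star p$ itself is the required witness. The hypothesis of (F5), at $v=u_\top$, gives $D(p)=D(q)$. This suffices because $u\sqcap(u\star p)=u\sqcap D(p)$.

So $\star=\star_\gamma$ for some $\gamma$. For $p\sqsubseteq w$ we have $u\perp p=\{u\sqcap w\}$, and $u\star_\gamma p=u\star p$ is the desired equation. □

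**Proposition 4** *Over ZF, the case $W=\{0,1\}$ of Theorem 1 implies the Axiom of Choice, and hence Zorn's Lemma.*

*Proof.* Let $L$ be the union of a family of disjoint non-empty sets. We seek a set meeting each of them exactly once, and may assume that one of them has at least two elements. Put $D(v)=v$ if $v\subseteq L$ meets each of the sets at most once, and $D(v)=L$ otherwise. This is a logically compact deduction operator, and its consistent bases are those of the first kind.

Take $u=L$ and $p=(\phi/0)$ for any $\phi\in L$, and let $\gamma$ select all remainders. If $u\perp p$ were empty then $u\star_\gamma p=L$, contrary to (F2). So a remainder exists, and by maximality it meets each set exactly once. □

## 5 CONCLUSION

We have proved Booth and Richter's characterisation in its full generality from Zorn's Lemma and one isomorphism of intervals. Success and Inclusion make the isomorphism available, and the other three postulates then restate the definition of a partial meet. The argument uses only (C1), (C2) and the modular law in a complete lattice, and neither modularity nor Zorn's Lemma can be dropped from the general statement.

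Booth and Richter ask about further postulates relating the revisions by different inputs. Since $u\star p$ and $\operatorname{mod}_p(c_p)$ determine each other for a given input $p$, one could study such postulates as conditions on these sets of models. We have not pursued this here.

## References

[1] C. Alchourrón and D. Makinson, Hierarchies of regulations and their logic, in: R. Hilpinen (ed.), *New Studies in Deontic Logic*, Reidel (1981) 125–148.

[2] C. Alchourrón, P. Gärdenfors and D. Makinson, On the logic of theory change: Partial meet contraction and revision functions, *Journal of Symbolic Logic* **50** (1985) 510–530.

[3] R. Booth and E. Richter, On revising fuzzy belief bases, in: *Proceedings of UAI'03* (2003); arXiv:1212.2444.

[4] R. Booth and E. Richter, On revising fuzzy belief bases, *Studia Logica* **80** (2005) 29–61.

[5] R. Dedekind, Über die von drei Moduln erzeugte Dualgruppe, *Mathematische Annalen* **53** (1900) 371–403.

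[6] D. Grimaldi, M. V. Martinez and R. O. Rodriguez, An abstract worlds semantic framework for belief change operators, arXiv:2606.02163 (2026).

[7] A. Grove, Two modellings for theory change, *Journal of Philosophical Logic* **17** (1988) 157–170.

[8] S. O. Hansson, Reversing the Levi identity, *Journal of Philosophical Logic* **22** (1993) 637–669.

[9] S. O. Hansson and R. Wassermann, Local change, *Studia Logica* **70** (2002) 49–76.

[10] P. Pardo, P. Dellunde and L. Godo, Base belief change for finitary monotonic logics, in: *Proceedings of CAEPIA 2009*, Springer (2010).

[^1]: The conference paper [3] sketches its supporting propositions and gives only remarks on the proof of the theorem. Our comparison is with that material and with the standard crisp argument. We have not been able to compare line by line with the journal version [4] or with [9, 10].
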